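\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\core}{\mathcal C}

\begin{document}
\title{\bf Sparse Stochastic Matrices That Reach a Prescribed Stationary Distribution in Finitely Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how sparse a Markov chain on $n$ states can be if it must have a prescribed distribution $\pi$, exactly and from every initial state, after $t$ steps. We construct such a chain with $O(n^{1+1/t})$ nonzero transition probabilities for every $\pi$ and every $t$. This is optimal in the worst case up to an absolute constant. We then show that $(2+\varepsilon)n$ nonzeros suffice for some $t=O_\varepsilon(\log n)$. For almost every $\pi$, irreducibility alone requires $2n-1$ nonzeros, so exact convergence in logarithmic time costs almost nothing in sparsity. The chains are time-homogeneous and use no auxiliary states. As applications, we obtain fixed bounded-degree networks for finite-time averaging on any number of nodes, and probabilistic Boolean networks with a prescribed steady state and an almost minimal number of constituents.
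\end{abstract}

\section{Introduction}
This paper deals with the following inverse eigenvalue problem for sparse stochastic matrices:
\begin{equation}\label{prob}
\begin{array}{ll}
\min\limits_{X\in\R^{n\times n}} & \|X\|_0\\[2mm]
\mbox{s.t.} & X^t=\one\pi,\quad X\one=\one,\quad X\ge0,
\end{array}
\end{equation}
where $\pi$ is a given probability row vector with positive entries, $t\ge1$ is an integer, $\one$ is the column of ones, and $\|X\|_0$ counts nonzero entries. A feasible $X$ satisfies $\pi X=\pi$, and its other $n-1$ eigenvalues vanish. Such matrices are relevant to exact sampling, to finite-time averaging over networks \cite{DCZ}, and to the design of probabilistic Boolean networks with a given steady state \cite{CJC}.

Several parts of this problem have been studied. In \cite[\S4.2]{XB}, Xiao and Bai computed sparse stochastic solutions of $\pi X=\pi$ by a geometric proximal gradient method, and their problem is our starting point. Stationarity alone does not drive a chain towards $\pi$. The identity is a sparsest solution, and each of the three sparse matrices in \cite[Example 5.5]{XB} has an absorbing state. One is therefore led to ask how much sparsity must be given up for convergence, and \eqref{prob} imposes convergence in its strongest form. In \cite{GV}, Gillis and Van Dooren assigned a stationary distribution by perturbing a given sparse chain. Brosh and Gerchak \cite{BG} and Glynn and Iglehart \cite{GI} gave conditions for a chain to converge in finite time. For uniform $\pi$ and $n=d^t$, the de Bruijn graph \cite{dB} gives a feasible matrix with $dn$ nonzeros, which Delvenne et al.\ \cite{DCZ} applied to averaging. For general $n$, Takezawa et al.\ \cite{TS} and Ding et al.\ \cite{DJ} obtained finite-time averaging with networks that change at every step. For general $\pi$, Olesker-Taylor and Zanetti \cite{OZ} obtained exact mixing with time-inhomogeneous chains, and Apers et al.\ \cite{AST} obtained fast mixing by enlarging the state space. We know of no earlier feasible matrix for \eqref{prob} with $O(n)$ nonzeros and $t=O(\log n)$, even for uniform $\pi$ and general $n$.

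Let $Z(n,t)$ be the largest optimal value of \eqref{prob} over all $\pi$. We first prove that, for an absolute constant $C_0$ and all $n$ and $t$,
\begin{equation}\label{main1}
n^{1+1/t}\le Z(n,t)\le C_0\,n^{1+1/t}.
\end{equation}
Thus every distribution admits a chain as sparse as a de Bruijn chain, up to a constant. We then prove that for every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $n$,
\begin{equation}\label{main2}
2n-1\le Z(n,t)\le(2+\varepsilon)n\qquad\mbox{whenever } t\ge C_\varepsilon\log n.
\end{equation}
In particular, $Z(n,t)=(2+o(1))n$ if $t/\log n\to\infty$. The lower bounds follow from standard arguments. Our contribution is the two constructions, Theorems \ref{thm:1} and \ref{thm:2}.

We use the following notation. Distributions are row vectors, functions are column vectors, and stochastic means row stochastic. The number $\pi_i$ is the \emph{mass} of state $i$. A feasible matrix for \eqref{prob} is called \emph{$(\pi,t)$-exact}. An \emph{arc} is a pair $(i,j)$ with $X_{ij}>0$, and its \emph{flow} is $\pi_iX_{ij}$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

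Section \ref{sec2} describes the basic construction, and Section \ref{sec3} proves \eqref{main1}. Section \ref{sec4} proves \eqref{main2}. Section \ref{sec5} contains extensions, and Section \ref{sec6} closes with some remarks. Four elementary lemmas are collected in the appendix.

\section{A shift register method}\label{sec2}
We first express $X$ through an auxiliary register, and then construct the maps between the states and the register.

\subsection{Reformulation}
If $X=RS$ with rectangular stochastic factors, then $X^t=R(SR)^{t-1}S$. It is therefore enough to make $SR$ forget its initial value, while $R$ and $S$ absorb the irregularity of $\pi$. For example, let
\[
R=\begin{pmatrix}1&1&\frac12&0&0\\[1mm]0&0&\frac12&1&1\end{pmatrix}^{T},\qquad
S=\frac15\begin{pmatrix}2&0&1&2&0\\0&2&1&0&2\end{pmatrix}.
\]
All entries of $SR$ are $1/2$, and so all entries of $(RS)^2$ are $1/5$. Here the third state is shared between two register values.

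Fix integers $\ell\ge s\ge1$, and let $d=2^s$ and $\Omega=\Z/2^\ell\Z$. A \emph{coset of level $j$} is a residue class modulo $2^j$ in $\Omega$. Two cosets are nested or disjoint. By reversing binary digits, we identify each $x\in\Omega$ with a half-open interval $I(x)\subset[0,1)$ of length $2^{-\ell}$. A coset $B$ of level $j$ then becomes an interval $I(B)$ of length $2^{-j}$.

The register is a pair $(x,a)\in\Omega\times\{0,1\}$, and we call $a$ its \emph{mark}. Let $\nu_p$ be the distribution under which $x$ is uniform and, independently, $a=1$ with probability $p$. Let $V_j$ be the space of functions of $(x\bmod2^j,a)$. For $0\le p\le1/9$, define
\[
K_p=\begin{pmatrix}1&0\\[1mm]\frac{1-9p}4&\frac{3(1-p)}4\end{pmatrix},\qquad
H_p=\begin{pmatrix}0&0\\[1mm]\frac{9p}4&\frac{3p}4\end{pmatrix},
\]
with rows and columns indexed by $0,1$. These matrices act on the mark and leave $x$ unchanged, so they preserve each $V_j$. Their sum is stochastic, and
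\begin{equation}\label{marks}
\nu_{1/3}K_p=(1-p)\nu_{1/4},\qquad \nu_{1/3}H_p=p\,\nu_{1/4}.
\end{equation}
We seek a solution of the form $X=RK_0S$, where $R$ leads from the states to the register and $S$ leads back. Positive values of $p$ are needed only in Section \ref{sec4}.

\subsection{Shift register method}
The heavier states are stacked as boxes in $\Omega\times[0,1)$, and the lighter states fill the remaining space exactly. We specify each row of $R$ and $S$ by saying how to sample from it.

\begin{algo}[Construction of $R$ and $S$]\label{alg}\hfill
\begin{description}
\item[{\rm Step 0.}] Let $\pi_1\ge\dots\ge\pi_n>0$ with $2\le n\le2^\ell$. Set $b=\max\{\pi_1,2/3\}$ and $\delta=(1-b)/32$. Let $n_1$ be the least index with $\sum_{i>n_1}\pi_i\le4\delta$. Call the states $i\le n_1$ \emph{leaders} and the others \emph{followers}. Set $h\equiv0$ on $\Omega$.

\item[{\rm Step 1.}] For $i=1,\dots,n_1$, let $j_i$ be the largest $j\ge0$ with $2^j\pi_i\le\delta$, or $j_i=0$ if there is none. Set $p_i=2^{j_i}\pi_i$. Choose a coset $B_i$ of level $j_i$ on which $h$ is smallest. Give leader $i$ the box $B_i\times[h,h+p_i)$, and increase $h$ by $p_i$ on $B_i$.

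\item[{\rm Step 2.}] Set $J=j_{n_1}$, and index the cosets of level $J$ by their residues $c=0,\dots,2^J-1$. Let $r(c)$ be the value of $1-h$ on $c$. Place segments of lengths $r(0),\dots,r(2^J-1)$ end to end, and cut the result into pieces of lengths $2^J\pi_i$, one for each follower $i$.

A follower is \emph{inner} to $c$ if its piece lies in segment $c$. Otherwise it is \emph{shared} by two consecutive segments. Let $\alpha_c^+$ and $\alpha_c^-$ be the lengths occupied in segment $c$ by the followers it shares with $c+1$ and $c-1$, respectively, or zero if there is no such follower. Divide $I(c)$ into subintervals, one for each follower inner to $c$, with lengths proportional to the masses.

\item[{\rm Step 3.}] (Row $i$ of $R$.) If $i$ is a leader, choose $(x,u)$ uniformly in its box and return $(x,a)$, where $a=1$ if and only if $u<1/3$. If $i$ is a follower, choose a uniform point of its piece. If this point lies in segment $c$, return $(x,0)$ with $x$ uniform in the coset $c$.

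\item[{\rm Step 4.}] (Row $(x,a)$ of $S$.) Define two probability densities on $[0,1)$ by
\[
\begin{array}{c|ccc}
 &[0,b)&[b,1-8\delta)&[1-8\delta,1)\\ \hline
\psi_0&1&4/3&0\\
\psi_1&1&0&4
\end{array}
\]
Let $y=dx+\xi$ with $\xi$ uniform in $\{0,\dots,d-1\}$. Choose $z$ uniformly in $\{y,y+1\}$ and $u$ with density $\psi_a$. If $(z,u)$ lies in a box, return its leader.

Otherwise discard $(z,u)$, and let $c$ and $c'$ be the residues of $y$ and $y+1$ modulo $2^J$. Take one of the following actions, with probabilities proportional to the stated weights:
\begin{itemize}
\item weight $4\alpha_c^++4\alpha_{c'}^-$: return the follower that $c$ shares with $c+1$;
\item weight $2r(c)-4\alpha_c^+$: return the inner follower whose subinterval contains a uniform point of $I(y)$;
\item weight $2r(c')-4\alpha_{c'}^-$: do the same with $I(y+1)$.
\end{itemize}
\end{description}
\end{algo}

\begin{remark}
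The map $x\mapsto dx+\xi$ is the de Bruijn shift. The additional random increment, as in the walks of Chung et al.\ \cite{CDG}, gives neighboring cosets a common source, and this is what allows them to share a state. Steps 1 and 2 are related in spirit to the sampling schemes of Knuth and Yao \cite{KY} and Walker \cite{Wa}.
\end{remark}

\begin{remark}
A single coset may carry very many followers. A follower produces the mark $0$ and can be entered only from the mark $1$. Hence $RK_0S$ has no arcs between followers.
\end{remark}

\section{Convergence and sparsity analysis}\label{sec3}
We check that Algorithm \ref{alg} is well defined, show that $SR$ forgets $s$ binary digits at each application, and count the arcs.

\subsection{Stationarity}
We begin with the shape of the stack.

\begin{lemma}\label{lem:stack}
Algorithm \ref{alg} is well defined, and the following hold.
\begin{itemize}
\item[{\rm i)}] $1-5\delta\le h\le1$. If $J\ge1$, then every $r(c)\ge2\delta$ and every piece has length at most $\delta$.
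\item[{\rm ii)}] A box that meets $\Omega\times[0,1/3)$ lies in $\Omega\times[0,b)$.
\item[{\rm iii)}] Each $x\in\Omega$ belongs to $B_i$ for at most $192$ leaders $i$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $f=\sum_{i>n_1}\pi_i$. By minimality, $f+\pi_{n_1}>4\delta$. Hence $\pi_{n_1}>4\delta/n$ and $J\le\ell$. The levels $j_i$ are nondecreasing, so $h$ is constant on each coset of level $j_i$ when box $i$ is placed. A box either has base $\Omega$, or has thickness at most $\delta$ and is placed at a minimum of $h$. Thus $\max h-\min h\le\delta$ throughout. The final mean of $h$ is $1-f$.

If $J=0$, then $h\equiv1-f$ and no follower is shared. If $J\ge1$, then $2^J\pi_{n_1}\le\delta$, so $3\delta<f\le4\delta$ and $2\delta\le r(c)\le5\delta$. This proves i). For $J\ge1$ it follows that each piece meets at most two segments and that $\alpha_c^\pm<\delta\le r(c)/2$. So each segment has an inner follower, and the weights in Step 4 are nonnegative.

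If $\pi_1\ge1/3$, only the first box, $\Omega\times[0,\pi_1)$, meets $\Omega\times[0,1/3)$. Otherwise all boxes have thickness less than $1/3$. This proves ii).

Every $p_i$ exceeds $\delta/2$. If $\pi_1\ge2/3$, then the boxes over $x$ other than the first have total thickness at most $32\delta$. Otherwise all the boxes over $x$ have total thickness at most $1=96\delta$. This proves iii).
\end{proof}

By i), Step 4 can miss all boxes only if $a=1$. Given $a=1$ and $y$, it does so with probability $2r(c)+2r(c')$, which is the sum of the three weights. The weights are therefore the actual probabilities of the three actions, given $a=1$ and $y$.

\begin{lemma}\label{lem:stat}
We have $\pi R=\nu_{1/3}$ and $\nu_{1/4}S=\pi$.
\end{lemma}
\begin{proof}
Give $\Omega\times[0,1)$ the uniform probability measure. Box $i$ has measure $\pi_i$. The followers assign mass $2^{-J}r(c)$ to the coset $c$, and this is the measure of the uncovered region over $c$. That region lies above the height $1/3$, so the first identity follows.

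Under $\nu_{1/4}$, the element $y$ is uniform and independent of $a$. Since $\frac34\psi_0+\frac14\psi_1=1$, the point $(z,u)$ is uniform, and each leader receives its mass. The follower that $c$ shares with $c+1$ receives $\frac14\,2^{-J}(4\alpha_c^++4\alpha_{c+1}^-)$, which is its mass. The followers inner to $c$ together receive
\[
\tfrac14\,2^{-J}\big(2r(c)-4\alpha_c^++2r(c)-4\alpha_c^-\big)=2^{-J}\big(r(c)-\alpha_c^+-\alpha_c^-\big),
\]
which is their total mass. It is divided in the correct proportions, because the selecting point is uniform in $I(c)$.
\end{proof}

\subsection{Loss of memory and number of arcs}
The next lemma is the source of finite convergence.

\begin{lemma}\label{lem:forget}
We have $S\R^n\subset V_{\ell-s}$ and $SRV_j\subset V_{j-s}$ for $s\le j\le\ell$. If $\varphi\in V_s$, then $SR\varphi$ is the constant $\nu_{1/3}\varphi$.
\end{lemma}
\begin{proof}
Row $(x,a)$ of $S$ depends on $x$ only through $dx\in\Omega$, which gives the first inclusion.

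Let $B(z,u)$ be the base of the box containing $(z,u)$, or the coset of level $J$ containing $z$ if there is no such box. For fixed $u$, these cosets partition $\Omega$. Let $E_u$ be the operator that averages a function over the parts. It preserves means. It also preserves the functions of $z\bmod2^j$: such a function is unchanged on parts of level at least $j$, and becomes constant on each other part. Write $a(u)=1$ for $u<1/3$ and $a(u)=0$ otherwise. We claim that
\begin{equation}\label{SR}
(SR\varphi)(x,a)=\mathbb E_z\int_0^1\psi_a(u)\,\big[E_u\varphi(\cdot,a(u))\big](z)\,du,
\end{equation}
with $z$ as in Step 4.

On a box, $R$ resamples the point of the base and the height. Resampling the height does not change the law of the mark, since by Lemma \ref{lem:stack} ii) either $\psi_a=1$ or $a(u)=0$ throughout the box. Next, let $a=1$ and fix $y$. The three actions, followed by $R$, produce a uniform point of $c$ with probability $4\alpha_c^++(2r(c)-4\alpha_c^+)=2r(c)$, and likewise a uniform point of $c'$ with probability $2r(c')$. The mark is $0$ in both cases. This equals the contribution of the uncovered region to \eqref{SR}, which proves the claim.

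If $\varphi\in V_j$, then the integral in \eqref{SR} depends on $z$ only modulo $2^j$. The law of $z\bmod2^j$ depends only on $x\bmod2^{j-s}$, so $SR\varphi\in V_{j-s}$. For $j=s$ this law is uniform. As $E_u$ preserves means and $\int_0^{1/3}\psi_a=1/3$, the right side of \eqref{SR} is then $\nu_{1/3}\varphi$.
\end{proof}

For later use, we count arcs between two possibly different distributions.

\begin{lemma}\label{lem:count}
Let $(R,S)$ and $(R',S')$ be produced by Algorithm \ref{alg}, with the same $s$ and $\ell$, from distributions on $n$ and $n'$ states. Then
\[
\|RK_pS\|_0=O(dn),\qquad \|RH_pS'\|_0=O(d(n+n')).
\]
\end{lemma}
\begin{proof}
Attach at most two intervals to each target state. A leader receives the interval of its base, a shared follower the intervals of its two cosets, and an inner follower its subinterval from Step 2. By Lemma \ref{lem:stack} iii), a point of $[0,1)$ lies in at most $195$ of these target intervals.

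Attach to each source leader $i$ the $d+1$ intervals $I(dB_i+\xi)$, $0\le\xi\le d$. Here $dB_i+\xi$ is a coset of level $\min\{j_i+s,\ell\}$. An equation $dx+\xi=z$ has at most $2d$ solutions $(x,\xi)$, so a point lies in at most $384d$ source intervals.

An arc from a leader requires one of its source intervals to meet an interval of the target. If two half-open intervals meet, then one contains the left endpoint of the other. Hence at most $195(d+1)n+768dn'$ arcs start at leaders. This applies to both products, with $n'=n$ for the first.

Followers produce the mark $0$, so their rows in $RH_pS'$ vanish. In $RK_pS$ their arcs end at leaders. A follower has at most $2(d+1)$ image cosets $dc+\xi$. Each has level at least $J$, and so meets the bases of at most $192$ leaders. This gives $O(dn)$ further arcs.
\end{proof}

\subsection{Optimal sparsity for a given number of steps}
We can now prove the upper bound in \eqref{main1}.

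\begin{theorem}\label{thm:1}
There is an absolute constant $C_0$ such that, for every positive distribution $\pi$ on $n$ states and every $t\ge1$, some stochastic matrix $X$ satisfies
\[
X^t=\one\pi\qquad\mbox{and}\qquad\|X\|_0\le C_0\,n^{1+1/t}.
\]
\end{theorem}
\begin{proof}
If $n=1$ or $t=1$, take $X=\one\pi$. Otherwise let $s=\lceil(\log_2n)/t\rceil$, $\ell=st$ and $X=RK_0S$. Then $d\le2n^{1/t}$, and Lemma \ref{lem:count} bounds $\|X\|_0$. Lemma \ref{lem:stat} and \eqref{marks} give $\pi X=\pi$. For $f\in\R^n$,
\[
X^tf=RK_0(SRK_0)^{t-1}Sf.
\]
By Lemma \ref{lem:forget}, $Sf\in V_{s(t-1)}$. The first $t-2$ factors $SRK_0$ take this function into $V_s$, and the last makes it constant. So $X^tf$ is constant, and its value is $\pi X^tf=\pi f$.
\end{proof}

The lower bounds in \eqref{main1} and \eqref{main2} are as follows.

\begin{proposition}\label{prop:low}
{\rm i)} If $\pi$ is uniform and $X$ is $(\pi,t)$-exact, then $\|X\|_0\ge n^{1+1/t}$.

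{\rm ii)} Suppose that distinct sets of states have distinct masses, as is true for almost every $\pi$. Then every irreducible stochastic $X$ with $\pi X=\pi$ has $\|X\|_0\ge2n-1$.
\end{proposition}
\begin{proof}
i) Run the chain in stationarity. Given the initial state, the state at time $t$ has entropy $\log n$. This is at most the conditional entropy of the whole path. If row $i$ has $d_i$ nonzeros, we obtain $\log n\le\frac tn\sum_i\log d_i\le t\log(\|X\|_0/n)$.

ii) Consider the bipartite graph on the rows and columns whose edges are the arcs. Let a component have row set $U$ and column set $U'$. Summing its flows gives $\pi(U)=\pi(U')$, so $U=U'$. By irreducibility, $U$ contains all states. Thus the graph is connected, and it has $2n$ vertices.
\end{proof}

\section{Two nonzero entries per state}\label{sec4}
To reach the constant $2$, we arrange most states in layers through which the chain counts down. Transporting the mass of one layer to the next takes about two arcs per state. A small \emph{core} of states will cancel the nonzero eigenvalues that such delays would otherwise create. Throughout this section, $\pi_1\ge\dots\ge\pi_n$.

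\subsection{Distributions with a heavy state}
If one state is heavy, then every countdown can end there.

\begin{proposition}\label{prop:heavy}
Fix $\varepsilon,\rho>0$. If $n$ is large and $\pi_1\ge\rho$, then there is a $(\pi,t)$-exact matrix with at most $(2+\varepsilon)n$ nonzeros and $t=O_{\varepsilon,\rho}(\log n)$.
\end{proposition}
\begin{proof}
Choose $\eta\in(0,1/2)$ so small that $L=1+\lceil\rho^{-1}\ln(2/\eta)\rceil$ satisfies $\eta(L+2C_0+1)\le\varepsilon/2$. Let $q=1-\pi_1$. Let the core $\core$ consist of the states $2,\dots,\lceil\eta n\rceil+1$, and let $\sigma$ be its mass. The later states have total mass at most $(1-\eta)q$, and each has mass at most $p=q/(\eta n)$.

Layer $1$ consists of state $1$. Write $\mu_k$ for the mass of layer $k$. For $k=1,\dots,L-1$, put unassigned states into layer $k+1$ for as long as $\mu_{k+1}\le q\mu_k$. If a state were left over, then $\mu_{k+1}>q\mu_k-p$ for every $k<L$. For large $n$ this would give
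\[
\sum_{k=2}^L\mu_k\ge q(1-q^{L-1})-L^2p>(1-\eta)q,
\]
which is impossible. So all states are assigned. Discard empty layers, decreasing $L$ accordingly, and set $\mu_{L+1}=0$. The numbers $e_k=q\mu_k-\mu_{k+1}$ are nonnegative and sum to $(1-q)\sigma$.

Let $t_0=\lceil\log_2n\rceil$. Theorem \ref{thm:1} gives a matrix $Q$ with $\|Q\|_0\le2C_0|\core|$ that is exact at time $t_0$ for the normalized masses of $\core$. Use $qQ$ for the transitions inside $\core$, and set $X_{1i}=\pi_i$ for $i\in\core$. Supply layer $k$ with
\begin{itemize}
\item the whole mass of each state in layer $k+1$,
\item a flow $\pi_1\mu_k$ from state $1$, and
\item a flow $e_k\pi_i/\sigma$ from each $i\in\core$.
\end{itemize}
These supplies sum to $\mu_k$. Distribute them among the states of layer $k$ by Lemma \ref{lem:nw}. The resulting $X$ is stochastic and satisfies $\pi X=\pi$. For large $n$,
\[
\|X\|_0\le2n+L(|\core|+1)+(2C_0+1)|\core|\le(2+\varepsilon)n.
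\]

Let $\Lambda$ be the indicator matrix of the partition into the layers and the core. Then $X\Lambda=\Lambda T$ for a matrix $T$ as in Lemma \ref{lem:clock}. If $v\Lambda=0$, then $vX^j\Lambda=0$ for all $j$, so $vX^j$ vanishes at state $1$. Its restriction to $\core$ is therefore $q^jv_\core Q^j$, which is zero for $j\ge t_0$. After that time its support moves down one layer at each step, so $vX^{t_0+L}=0$. Lemma \ref{lem:lift} completes the proof.
\end{proof}

\subsection{Distributions without a heavy state}
In the remaining case we run many small countdowns and join them through the register. Fix an integer $M\ge10$, and put $N=64M^{13}$. The constants in $O(\cdot)$ do not depend on $M$, and $n$ is assumed large in terms of $M$.

\begin{proposition}\label{prop:light}
If $\pi_1\le1/(4NM^3)$, then there is a $(\pi,t)$-exact matrix with at most $2n+O(n/M)$ nonzeros and $t=O(M^6\log n)$.
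\end{proposition}
\begin{proof}
\emph{Step 0: the core and the blocks.} Call a state \emph{tiny} if its mass is less than $n^{-2}$. Put into the core $\core$ the shortest initial list of states whose mass is at least $M^{-3}$. Sort the other non-tiny states by mass into the ranges $(2^{-j-1}\pi_1,2^{-j}\pi_1]$. In each range form as many \emph{blocks} of $N$ states as possible, and add the leftovers to $\core$. There are $O(N\log n)$ leftovers, of total mass at most $2N\pi_1$. Hence
\[
|\core|\le2n/M^3,\qquad M^{-3}\le\sigma:=\pi(\core)\le2M^{-3}.
\]
There are $m\le n/N$ blocks, and the heaviest has mass at least $N/(2n)$. Add all tiny states, whose total mass is less than $1/n$, to that block. If block $c$ has mass $w_c$, then each of its states has mass at most $2w_c/N$, and each of its non-tiny states has mass at least $w_c/(3N)$.

Divide $\core$ into $O(n/M^5)$ \emph{groups} of at most $M^2$ states. The bound on $\pi_1$ ensures that there are at least two blocks and at least two groups. Define
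\[
L=\lceil M^5\ln(1/\sigma)\rceil,\quad q=\sigma^{1/L},\quad \theta=1-q,\quad
\mu_k=\theta q^{k-1},\quad u_{k,c}=\frac{\mu_kw_c}{1-\sigma}\quad(1\le k\le L).
\]
Then $L\le M^6$, $\frac14M^{-5}\le\theta\le M^{-5}$, $\sum_k\mu_k=1-\sigma$, and
\begin{equation}\label{cap}
\theta u_{k,c}\ge\theta^2\sigma w_c\ge4w_c/N.
\end{equation}

\emph{Step 1: an exact chain on cells and groups.} Call each pair $(k,c)$ a \emph{cell}, and give it mass $u_{k,c}$. Apply Algorithm \ref{alg} with $s=1$ and $\ell=\lceil\log_2n\rceil$ to the normalized block masses and to the normalized group masses. Denote the results by $(R,S)$ and $(R',S')$. Define a stochastic matrix $Y$ on the cells and groups as follows. For $k\ge2$, it moves from $(k,c)$ to $(k-1,c)$. Its other nonzero submatrices are
\[
\begin{array}{llll}
(1,\cdot)\to(k,\cdot): & \dfrac{\mu_k}{1-\sigma}RK_\sigma S,\qquad & (1,\cdot)\to\mbox{groups}: & RH_\sigma S',\\[3mm]
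\mbox{groups}\to(L,\cdot): & R'H_\theta S, & \mbox{groups}\to\mbox{groups}: & R'K_\theta S'.
\end{array}
\]
By Lemma \ref{lem:count}, $RK_\sigma S$ has $O(m)$ nonzeros and each of the other three products has $O(n/M^5)$.

By Lemma \ref{lem:stat} and \eqref{marks}, every cell and every group receives the fraction $\theta$ of its mass from the cells $(1,\cdot)$. The remaining fraction $q$ comes from $(k+1,c)$ in the case of a cell $(k,c)$ with $k<L$, and from the groups in all other cases. So the assigned masses are stationary.

To prove exactness, write a function as $f=(f_1,\dots,f_L,f_*)$, where $f_k$ is defined on the blocks and $f_*$ on the groups. Let $W_j$ be the space of those $f$ for which every $f_k\in RV_j$ and $f_*\in R'V_j$. We have $(Yf)_k=f_{k-1}$ for $k\ge2$. By Lemma \ref{lem:forget}, the components $(Yf)_1$ and $(Yf)_*$ always lie in $RV_{\ell-1}$ and $R'V_{\ell-1}$. If $f\in W_j$ with $j\ge1$, they lie in $RV_{j-1}$ and $R'V_{j-1}$. Consequently $Y^L$ maps every function into $W_{\ell-1}$ and maps $W_j$ into $W_{j-1}$. Thus $Y^{L\ell}$ has its range in $W_0$.

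Let $f\in W_0$, and let $\bar f$ list the means of its components under the normalized masses. By Lemma \ref{lem:forget}, $Sf_k$ and $S'f_*$ are the constants $\bar f_k$ and $\bar f_*$. Hence $Yf\in W_0$ and $\overline{Yf}=T\bar f$, where $T$ is as in Lemma \ref{lem:clock}, with $T_{**}=q$ and $T_{*L}=\theta$. After $L$ steps all the means are equal. Subtracting a constant, we may suppose that they are zero. The components $1$ and $*$ then vanish at all later steps, so the function is zero after $L$ more steps. Therefore $Y$ is exact at time $L(\ell+2)$.

\emph{Step 2: restoring the core.} In-split each group into its states by Lemma \ref{lem:split}. List the arcs from the cells $(1,\cdot)$ first, and list the heaviest state first. Those arcs carry a fraction $\theta\le M^{-2}$ of the mass of the group, so none of them is cut. The new exact chain $Y'$ still has $O(n/M^5)$ arcs from cells to the core. The number of arcs that start in the core is at most $M^2(O(n/M^5)+|\core|)=O(n/M)$.

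\emph{Step 3: filling the cells.} Lay the states of block $c$ along a line in decreasing order of mass, with lengths equal to their masses. Cut the line into segments of lengths $u_{1,c},\dots,u_{L,c}$. By \eqref{cap}, each state is \emph{inner} to one segment or \emph{shared} by two consecutive ones. Temporarily merge the inner states of segment $1$ into a single state, the \emph{hub} of $c$. Let $\Lambda_{i,(k,c)}$ be the fraction of state $i$ that lies in segment $k$ of block $c$, and let $\Lambda$ be the identity on the core.

In $Y'$, the flow from $(1,c')$ to $(k,c)$ is $\lambda_{c'c}\,\theta u_{k,c}$, where $\lambda_{c'c}$ does not depend on $k$ and $\sum_{c'}\lambda_{c'c}=1$. Only $O(m)$ of these coefficients are nonzero. Let $(1,c')$ send the flow $\lambda_{c'c}\pi_i$ to each shared state $i$ of block $c$, and deduct $\lambda_{c'c}\pi_i\Lambda_{i,(k,c)}$ from its flow to $(k,c)$. At most two shared states meet a segment, so the remaining flows are nonnegative by \eqref{cap}.

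Now supply the inner states of $(k,c)$ by Lemma \ref{lem:nw}, taking them in decreasing order of mass. The first supplies are the remaining flows from the cells $(1,\cdot)$, which form at most a fraction $\theta$ of the total. If $k<L$, the other supplies are the portions of the individual states that lie in segment $k+1$. If $k=L$, they are the flows from the core states. Flows into the core are left unchanged.

After normalization, each cell $(1,c)$, each portion of a state in a segment $k\ge2$, and each core state has a transition row. A portion in segment $1$ uses the row of $(1,c)$. A shared state mixes the rows of its two portions with the weights given by $\Lambda$. Call the resulting matrix $X'$. Every state receives its own mass, and $X'\Lambda=\Lambda Y'$ by construction.

Suppose that $v\Lambda=0$, so that $vX'^{\,j}\Lambda=0$ for all $j$. Shared states are entered only through the rows of the cells $(1,\cdot)$. Hence $vX'^{\,j}$ vanishes on the shared states for $j\ge1$. The identity $vX'^{\,j}\Lambda=0$ then shows that it also vanishes on the hubs and the core. Its support thus consists of inner states of segments $k\ge2$, and it moves down one segment at each step. So $vX'^{\,L}=0$, and $X'$ is exact at a time $O(L\ell)$ by Lemma \ref{lem:lift}.

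We now count arcs, using $mL=O(n/M^7)$. By the second bound in Lemma \ref{lem:nw}, the rows of the cells $(1,\cdot)$ have
\begin{equation}\label{hubout}
O(n/M^5)+O(mL)+\theta n=O(n/M^5)
\end{equation}
nonzeros in total. Each of these rows is used by at most two states. Apart from these cells, the transports have at most $n+mL+O(n/M)$ supplies, and they have at most $n$ demands. Therefore $\|X'\|_0\le2n+O(n/M)$.

\emph{Step 4: restoring the hubs.} The first two segments of block $c$ each have length at most $2w_c/M^5$, and they meet only non-tiny states. Hence they meet $O(M^8)$ states. It follows that $O(mM^8)$ arcs of $X'$ end at hubs. Only $O(m)$ arcs go from a hub to a hub.

Divide the states of each hub into at most $G=O(M^4)$ \emph{bundles} of at most $M^4$ states. Out-split the hubs into their bundles by Lemma \ref{lem:split}. This cuts the arcs that start at hubs into at most $mG$ additional pieces, and copies each piece that ends at a hub at most $G$ times. By \eqref{hubout}, the number of arcs that start at bundles is at most
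\[
O(n/M^5)+mG+(O(m)+mG)G=O(n/M^5).
\]
The number of arcs from other states to bundles is $O(mM^8G)=O(n/M)$.

Finally, in-split the bundles into their states. This creates $O(mM^8)$ additional pieces and copies each piece that starts at a bundle at most $M^4$ times. It therefore adds $M^4\cdot O(n/M^5)=O(n/M)$ arcs. The final chain lives on the original $n$ states and has at most $2n+O(n/M)$ arcs. It is exact at a time $O(L\ell)=O(M^6\log n)$.
\end{proof}

Combining the two cases gives the upper bound in \eqref{main2}.

\begin{theorem}\label{thm:2}
For every $\varepsilon>0$ there are $C_\varepsilon$ and $n_\varepsilon$ with the following property. For every positive distribution $\pi$ on $n\ge n_\varepsilon$ states, some stochastic matrix $X$ satisfies
\[
\|X\|_0\le(2+\varepsilon)n\qquad\mbox{and}\qquad X^t=\one\pi\quad\mbox{for all }t\ge C_\varepsilon\log n.
\]
\end{theorem}
\begin{proof}
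Choose $M$ so that the term $O(n/M)$ in Proposition \ref{prop:light} is at most $\varepsilon n$, and let $\rho=1/(4NM^3)$. Apply that proposition if $\pi_1\le\rho$, and Proposition \ref{prop:heavy} otherwise. Once $X^t=\one\pi$ holds, it holds for all larger $t$.
\end{proof}

By Proposition \ref{prop:low}, neither the constant $2$ nor the order $\log n$ can be improved.

\section{Extensions}\label{sec5}
We give three consequences of the two constructions.

\subsection{Averaging on a fixed network}
In the iteration $f\mapsto Xf$, node $i$ reads the values of the nodes $j$ with $X_{ij}>0$. An exact matrix gives every node the weighted average $\pi f$ in finite time. Here one also wants to bound the degree of each node.

\begin{corollary}
If $\max_i\pi_i\le\kappa\min_i\pi_i$, then the matrix of Theorem \ref{thm:1} has $O(\kappa^2n^{1/t})$ nonzeros in every row and column. In particular, for every $n\ge2$ there is a doubly stochastic $X$ with $O(1)$ nonzeros in every row and column such that $X^{\lceil\log_2n\rceil}=\one\one^T/n$.
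\end{corollary}
\begin{proof}
The cases $n=1$ and $t=1$ are clear. In Algorithm \ref{alg}, each state uses at most $2\kappa$ cosets of level $J$. The piece of a follower has length at least $p_{n_1}/\kappa>\delta/(2\kappa)$. By Lemma \ref{lem:stack}, each coset of level $J$ is therefore used by $O(\kappa)$ states. The relation $z=dx+\xi$, $0\le\xi\le d$, gives each such coset $O(d)$ successors and $O(d)$ predecessors. Multiplying the three bounds proves the claim.
\end{proof}

\begin{remark}
Some restriction on $\pi$ is necessary. Let $\pi_1=1/2$, let the other masses be equal, and let row $1$ of a $(\pi,t)$-exact matrix have $d_1$ nonzeros. From $\pi_1X_{1j}\le\pi_j$ we get $X_{11}\ge1-d_1/(n-1)$. Since $(X_{11})^t\le1/2$, it follows that $d_1\ge(n-1)/(2t)$.
\end{remark}

\subsection{Several prescribed stationary distributions}
The problem in \cite[\S4.2]{XB} asks for a stochastic $X$ with $DX=D$, where the rows of $D$ are given distributions. Assume that $D$ has no zero column, and let $u$ be the mean of its rows. Put two states in the same class if their columns in $D$ are proportional. For each class $E$, let $\pi^E$ be the normalized restriction of $u$ to $E$. Let $\Pi$ be the block diagonal matrix with blocks $\one\pi^E$.

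\begin{corollary}
Every stochastic solution of $DX=D$ satisfies $\Pi X=\Pi$. For every $t\ge1$, there is a solution with $X^t=\Pi$ and $\|X\|_0\le C_0n^{1+1/t}$.
\end{corollary}
\begin{proof}
Let $X$ be a solution, fix a row index $a$, and put $g_i=D_{ai}/u_i$. Then $uX=u$ and $\sum_ig_iu_iX_{ij}=g_ju_j$. Expanding the square gives $\sum_{i,j}u_iX_{ij}(g_i-g_j)^2=0$. So no arc joins different classes, and each $\pi^E$ is stationary. Conversely, each row of $D$ is a combination of the $\pi^E$, so it suffices to apply Theorem \ref{thm:1} to each class.
\end{proof}

The solution obtained in this way has no stationary distributions other than those forced by the data.

\subsection{Probabilistic Boolean networks}
A probabilistic Boolean network on $g$ nodes applies, at each step, a map $\{0,1\}^g\to\{0,1\}^g$ drawn independently from a fixed weighted list of \emph{constituents}.

\begin{corollary}
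Fix $\varepsilon>0$. For large $g$ and every positive distribution $\pi$ on $\{0,1\}^g$, there is a network with at most $(1+\varepsilon)2^g$ constituents whose state has exactly the law $\pi$ after $O_\varepsilon(g)$ steps, from every initial state. For almost every $\pi$, a network whose unique steady state is $\pi$ needs at least $2^g$ constituents.
\end{corollary}
\begin{proof}
Let $n=2^g$, and take $X$ from Theorem \ref{thm:2} with $\varepsilon/2$. Sample all rows from one uniform variable in $[0,1)$ by inverting their distribution functions. There are at most $\|X\|_0-n$ breakpoints, so at most $\|X\|_0-n+1$ maps occur.

For a fixed list of $k$ maps, the steady state is a rational function of $k-1$ parameters wherever it is unique. There are finitely many lists with $k<n$, and their steady states form a null set in the simplex.
\end{proof}

\section{Concluding remarks}\label{sec6}
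We have determined, up to an absolute constant, the worst-case number of transitions needed to reach a prescribed distribution exactly in a given number of steps. When $t/\log n\to\infty$, we have determined this number asymptotically. The constants in our constructions are large, and we make no claim about their performance for small $n$. We do not know the optimal dependence of $C_\varepsilon$ on $\varepsilon$, or the complexity of solving \eqref{prob} for an individual $\pi$.

\appendix
\section{Elementary lemmas}
The first lemma is the classical northwest corner rule.

\begin{lemma}\label{lem:nw}
Let $a$ supplies and $b$ demands be listed in order and have the same positive total. They can be matched by at most $a+b-1$ positive flows. If the demands are nonincreasing and the first $a'$ supplies form at most a fraction $\theta$ of the total, then these supplies use at most $a'+\theta b$ of the flows.
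\end{lemma}
\begin{proof}
Lay both lists along the same interval, and use the lengths of the overlaps as flows. In the second statement, the first $\lceil\theta b\rceil$ demands cover the first $a'$ supplies.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $X$ and $\Lambda$ be stochastic, with $\pi X=\pi$ and $X\Lambda=\Lambda Y$, where $Y$ is $(\pi\Lambda,t)$-exact. If $vX^r=0$ for every row vector $v$ with $v\Lambda=0$, then $X$ is $(\pi,t+r)$-exact.
\end{lemma}
\begin{proof}
For any distribution $p$, the vector $v=(p-\pi)X^t$ satisfies $v\Lambda=(p\Lambda-\pi\Lambda)Y^t=0$. Hence $pX^{t+r}-\pi=vX^r=0$.
\end{proof}

The next two operations are weighted forms of the state splittings of Williams \cite{Wi}. Let $Y$ have stationary distribution $u$, and replace each state $g$ by $n_g$ members whose positive masses sum to $u_g$. Let $\pi$ list all the new masses.

For \emph{in-splitting}, distribute the flows entering each $g$ among its members by Lemma \ref{lem:nw}. This cuts the arcs into pieces, with at most $n_g-1$ additional pieces for each $g$. Then replace each piece that starts at $g$ by $n_g$ copies, one from each member, dividing its flow in proportion to their masses. \emph{Out-splitting} is the same operation with the directions reversed.

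\begin{lemma}\label{lem:split}
If $Y$ is $(u,t)$-exact, then either splitting produces a $(\pi,t+1)$-exact matrix.
\end{lemma}
\begin{proof}
In-splitting gives $X=\Lambda S$, where $\Lambda$ sends each member to its old state, $S\Lambda=Y$ and $uS=\pi$. Thus $X^{t+1}=\Lambda Y^tS=\one\pi$. The time reversal $Y^*_{gg'}=u_{g'}Y_{g'g}/u_g$ reverses all flows and preserves exactness, which gives the statement for out-splitting.
\end{proof}

\begin{lemma}\label{lem:clock}
Let $T$ be a stochastic matrix on $\{1,\dots,L,*\}$ with a positive stationary distribution $\mu$. Suppose that row $1$ equals $\mu$ and that $T_{k,k-1}=1$ for $2\le k\le L$. Then $T^L=\one\mu$.
\end{lemma}
\begin{proof}
Started at $k\le L$, the chain has law $\mu$ from time $k$ on. So the first $L$ rows of $T^L$ equal $\mu$. Since $\mu T^L=\mu$ and $\mu_*>0$, so does the last row.
\end{proof}

\end{document}
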